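\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Su}{\mathfrak{S}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\CSP}{\mathrm{CSP}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Infinitary Polymorphisms without Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bodirsky, Hils and Martin showed that each constraint satisfaction problem has a template whose primitive positive definable relations are exactly the first-order definable relations invariant under its $\omega$-ary polymorphisms. Their proof builds an uncountable chain of saturated structures and obtains each polymorphism by two nested transfinite recursions.

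For countable signatures without constants, we obtain such a template by one application of the compactness theorem to a disjoint union of finite structures. No saturation and no transfinite recursion are involved. We also prove the stronger form of their theorem, in which the countable signature may contain constants and the template is an elementary extension of a given structure. That form takes a single recursion, and again no saturation.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{constraint satisfaction problem} $\CSP(\A)$ of a structure $\A$ with finite signature asks which primitive positive (pp) sentences hold in $\A$. If the \emph{template} $\A$ is finite or $\omega$-categorical, its pp-definable relations are those invariant under its polymorphisms \cite{BKKR,BN,Geiger}, so the complexity of the problem can be studied algebraically. For other templates this description can fail.

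Bodirsky, Hils and Martin \cite{BHM} found a substitute that is always available. They proved that every CSP has a template $\M$ in which a relation is pp-definable precisely when it is first-order (fo) definable and invariant under the polymorphisms of arity $\omega$:
\[
\Inv(\Pol^\omega(\M))\cap\langle\M\rangle_{\mathrm{fo}}=\langle\M\rangle_{\mathrm{pp}}. \tag{$\star$}
\]
Indeed, every structure with countable signature has an elementary extension satisfying $(\star)$. Their proof first builds a chain of $\omega_1$ increasingly saturated structures. It then constructs each polymorphism by a second recursion along that chain, and the steps of this recursion call on a third, which maps one element at a time into a saturated structure. A final argument by saturation and compactness produces the pp-definition \cite[Lemmas 2.1 and 3.3, Theorem 3.5]{BHM}. In this paper we give a simpler proof.

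\medskip\noindent\textbf{Equivalent templates.}
If an fo-definable relation of $\A$ has no pp-definition, compactness gives a homomorphism that violates it, from $\A^\omega$ to an elementary extension $\M$. The difficulty is that a polymorphism of $\M$ has to be defined on all of $\M^\omega$. Extending the homomorphism may force us to enlarge $\M$, which enlarges $\M^\omega$ again.

Our main observation is that the difficulty disappears if we start from a disjoint union of finite structures. A finite summand remains a summand in every elementary extension, and so a product of finite summands is a summand of $\M^\omega$. The violation takes place inside one such product. We keep the homomorphism there and use a projection everywhere else. This gives the required template for every countable signature without constants (Theorem~\ref{thm:template}).

\medskip\noindent\textbf{Elementary extensions.}
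To obtain an elementary extension of an arbitrary structure with countable signature, constants allowed, we build the structure and its polymorphisms together (Theorem~\ref{thm:elementary}). Here we do keep a chain of length $\omega_1$, as in \cite{BHM}. However, one recursion replaces three, and no saturated structure is used.

\medskip\noindent\textbf{Applications.}
In \cite{BHM}, equation $(\star)$ is also established, in countable signatures, for all $\omega$-saturated structures with a certain lifting property and for all saturated structures of cardinality $\kappa=\kappa^\omega$. Each case follows from our first lemma in a few lines. We also show that the extension in Theorem~\ref{thm:elementary} can be made $\omega$-saturated, with the lifting property, and of cardinality at most $|A|^\omega$.

\medskip\noindent\textbf{Related work.}
The closest work is \cite{BHM} itself, and we know of no later proof of its theorem. Three ingredients below are taken from it: choosing one counterexample for each pp-formula, using the length $\omega_1$, and transferring pp-formulas between powers coordinatewise. Reading pp-formulas off the diagram of a power goes back to \cite{BKKR,Geiger}. Our uses of compactness are standard diagram arguments, of the kind used for amalgamation in \cite[Section 5.4]{Hodges}. It is folklore that a CSP can be formulated over a disjoint union of finite structures (see \cite[Chapter 1]{Book}), and defining a polymorphism separately on the components of a power is a familiar device. We have not seen these two combined with elementary extensions to prove $(\star)$. Related preservation theorems for positive Horn formulas, using infinite and periodic powers, are due to Keisler \cite{Keisler} and to Chen and M\"uller \cite{CM}.

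\section{Preliminaries}

\subsection{Structures, formulas and operations}

All signatures are countable. They consist of relation symbols of positive finite arity and, unless we say otherwise, may contain constants. Structures $\A,\B,\dots$ have non-empty domains $A,B,\dots$, and $\A\preceq\B$ means that $\B$ is an elementary extension of $\A$. A \emph{pp-formula} is an existentially quantified conjunction of atoms. As in \cite{BHM}, equalities and the false formula $\bot$ count as atoms. We write $\CSP(\A)=\CSP(\B)$ if $\A$ and $\B$ satisfy the same pp-sentences.

The relation defined by $\phi$ in $\A$ is written $\phi(\A)$. The sets of relations that are fo- and pp-definable without parameters are $\langle\A\rangle_{\mathrm{fo}}$ and $\langle\A\rangle_{\mathrm{pp}}$. Let $\Phi(\A)$ be the set of fo-formulas that are \emph{not} equivalent in $\A$ to a pp-formula. If $\A\preceq\B$, then $\Phi(\A)=\Phi(\B)$.

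The direct power $\A^\omega$ has its relations and constants defined coordinatewise. For a tuple $\bar u=(u_1,\dots,u_k)$ from $A^\omega$ and a map $h$ on $A^\omega$, put
\[
\bar u(n):=(u_1(n),\dots,u_k(n)),\qquad h(\bar u):=(h(u_1),\dots,h(u_k)).
\]
An \emph{$\omega$-polymorphism} of $\A$ is a homomorphism $f\colon\A^\omega\to\A$. Finitary polymorphisms are included by adding dummy arguments. We say that $f$ \emph{preserves} a relation $R$ if $f(\bar u)\in R$ whenever $\bar u(n)\in R$ for all $n$, and that it \emph{violates} $R$ otherwise. The relations preserved by all $\omega$-polymorphisms form the set $\Inv(\Pol^\omega(\A))$.

Every pp-formula $\psi$ has the following two properties.
\begin{itemize}
\item[(P1)] Homomorphisms preserve $\psi$.
\item[(P2)] $\A^\omega\models\psi(\bar u)$ if and only if $\A\models\psi(\bar u(n))$ for all $n$.
\end{itemize}
For conjunctions of atoms these hold by definition. For the quantifiers, map the witnesses in (P1), and project or assemble them in (P2). It follows that $\omega$-polymorphisms preserve all pp-definable relations. Hence \emph{$\M$ satisfies $(\star)$ as soon as, for each $\phi\in\Phi(\M)$, some $\omega$-polymorphism violates $\phi(\M)$.}

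\subsection{Compactness and diagrams}

A \emph{system over $\A$} is a set of fo-formulas, in any number of variables, with parameters from $A$. We use the compactness theorem in the following form.

\begin{thm}[Compactness; see \cite{Hodges}]\label{thm:compact}
Given a family of systems over $\A$, each finitely satisfiable in $\A$, there is $\B\succeq\A$ in which each of them has a solution.
\end{thm}

\noindent To get this from the usual form, rename the variables of different systems apart, treat them as new constants, and add the elementary diagram of $\A$. Every finite part of the resulting theory holds in an expansion of $\A$.

Take a variable $x_u$ for each $u\in A^\omega$, and write $x_{\bar u}$ for $(x_{u_1},\dots,x_{u_k})$. The positive diagram of $\A^\omega$ is the system
\[
\Delta(\A):=\{\theta(x_{\bar u}) : \theta\text{ is an atom and }\A^\omega\models\theta(\bar u)\}.
\]
An assignment $x_u\mapsto h(u)$ solves $\Delta(\A)$ in $\B$ exactly when $h\colon\A^\omega\to\B$ is a homomorphism. For a finite $D\subseteq\Delta(\A)$ and a tuple $\bar u$ from $A^\omega$, define the pp-formula
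\[
\psi_{D,\bar u}(\bar y):=\exists\bar x\,\Bigl(\bigwedge D\ \wedge\ x_{\bar u}=\bar y\Bigr),
\]
where $\bar x$ lists all the variables $x_v$ that occur. It says that $D$ has a solution with $x_{\bar u}=\bar y$. The assignment $x_v\mapsto v$ shows that $\A^\omega\models\psi_{D,\bar u}(\bar u)$.

\section{Primitive positive definability}\label{sec:main}

We first find the violating maps, allowing their values to lie in a larger structure.

\begin{lem}\label{lem:violate}
Every structure $\A$ has an elementary extension $\B$ such that, for each $\phi\in\Phi(\A)$, there are a homomorphism $h\colon\A^\omega\to\B$ and a tuple $\bar a$ from $A^\omega$ with
\[
\bar a(n)\in\phi(\A)\ \text{ for all } n,\qquad h(\bar a)\notin\phi(\B).
\]
\end{lem}

\begin{proof}
Fix $\phi(\bar y)\in\Phi(\A)$. For each pp-formula $\psi(\bar y)$ with $\phi(\A)\not\subseteq\psi(\A)$, pick a tuple in $\phi(\A)\setminus\psi(\A)$. There are countably many such $\psi$, and $\bot$ is among them. So we may list the chosen tuples, with repetitions if necessary, as $\bar a(0),\bar a(1),\dots$. This defines $\bar a$.

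By Theorem~\ref{thm:compact}, applied to all $\phi$ at once, it suffices to show that $\Delta(\A)\cup\{\neg\phi(x_{\bar a})\}$ is finitely satisfiable in $\A$. Let $D\subseteq\Delta(\A)$ be finite and let $\psi:=\psi_{D,\bar a}$. By (P2), every $\bar a(n)$ satisfies $\psi$. The choice of $\bar a$ therefore gives $\phi(\A)\subseteq\psi(\A)$, and the inclusion is strict because $\phi\in\Phi(\A)$. Any tuple in $\psi(\A)\setminus\phi(\A)$ yields a solution of $D\cup\{\neg\phi(x_{\bar a})\}$.
\end{proof}

\subsection{Equivalent templates}

For a disjoint union of finite structures, the extension just constructed already satisfies $(\star)$.

\begin{thm}\label{thm:template}
Let $\A$ have a countable signature without constants. Then there is a structure $\M$ with $\CSP(\M)=\CSP(\A)$ that satisfies $(\star)$.
\end{thm}

\begin{proof}
Let $\Su$ be the disjoint union of the finite substructures of $\A$, and let $\M\succeq\Su$ be given by Lemma~\ref{lem:violate}. The structure $\Su$ maps homomorphically to $\A$, and a pp-sentence true in $\A$ is true in one of its finite substructures. Hence $\CSP(\A)=\CSP(\Su)=\CSP(\M)$.

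Call a subset $X$ of a structure \emph{isolated} if, for each relation symbol $R$, every tuple in $R$ with one entry in $X$ has all its entries in $X$. Let $\phi\in\Phi(\M)=\Phi(\Su)$, and take $h\colon\Su^\omega\to\M$ and $\bar a$ from the lemma. Let $F_n$ be the union of those summands of $\Su$ that contain an entry of $\bar a(n)$. Then $F_n$ is finite and isolated in $\Su$. Since $F_n$ is finite, its isolation is expressed, for each $R$, by an fo-sentence with the elements of $F_n$ as parameters. So $F_n$ is isolated in $\M$. Applying this in each coordinate, we see that $P:=\prod_{n<\omega}F_n\subseteq S^\omega$ is isolated in $\M^\omega$. Define $f\colon M^\omega\to M$ by
\[
f(u):=\begin{cases} h(u) & \text{if } u\in P,\\ u(0) & \text{if } u\notin P.\end{cases}
\]
A tuple in a relation of $\M^\omega$ lies wholly inside $P$ or wholly outside it. In the first case it belongs to the same relation of $\Su^\omega$, and $f$ acts on it as the homomorphism $h$. In the second case $f$ acts on it as a projection. Thus $f$ is an $\omega$-polymorphism of $\M$.

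The entries of $\bar a$ lie in $P$, so $f(\bar a)=h(\bar a)\notin\phi(\M)$, whereas $\bar a(n)\in\phi(\Su)\subseteq\phi(\M)$ for all $n$. Hence $f$ violates $\phi(\M)$.
\end{proof}

\subsection{Elementary extensions}

In a general structure there need be no isolated set to exploit. We extend the homomorphisms by repeating the compactness step instead.

\begin{lem}\label{lem:extend}
Let $\A\preceq\B$, and let $h_i\colon\A^\omega\to\B$, for $i\in I$, be homomorphisms. Then there is $\M\succeq\B$ such that each $h_i$ extends to an $\omega$-polymorphism of $\M$.
\end{lem}

\begin{proof}
We construct an elementary chain $(\M_\alpha)_{\alpha<\omega_1}$ and homomorphisms $h_i^\alpha\colon\M_\alpha^\omega\to\M_{\alpha+1}$ such that $h_i^\alpha$ extends $h_i^\beta$ for $\beta<\alpha$. Begin with $\M_0:=\A$, $\M_1:=\B$ and $h_i^0:=h_i$. For limit $\alpha$, let $\M_\alpha$ be the union of the earlier structures. It is an elementary extension of each of them by the elementary chain theorem \cite{Hodges}.

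Let $\alpha\geq1$, successor or limit, and suppose that $\M_\alpha$ and all $h_i^\beta$ with $\beta<\alpha$ are given. Theorem~\ref{thm:compact} supplies $\M_{\alpha+1}$ and the maps $h_i^\alpha$, provided that for each $i$ the system
\[
\Delta(\M_\alpha)\ \cup\ \{x_u=h_i^\beta(u) : \beta<\alpha,\ u\in M_\beta^\omega\}
\]
is finitely satisfiable in $\M_\alpha$. The earlier maps extend one another, so a finite part of this system consists of a finite $D\subseteq\Delta(\M_\alpha)$ and equations $x_{\bar u}=h_i^\beta(\bar u)$ for a single $\beta<\alpha$. The formula $\psi_{D,\bar u}$ holds of $\bar u$ in $\M_\alpha^\omega$. By (P2) and $\M_\beta\preceq\M_\alpha$, it holds of $\bar u$ in $\M_\beta^\omega$. By (P1), it holds of $h_i^\beta(\bar u)$ in $\M_{\beta+1}$, and hence in $\M_\alpha$. This says that the finite part has a solution in $\M_\alpha$.

Let $\M:=\bigcup_{\alpha<\omega_1}\M_\alpha$. Every countable subset of $M$ lies in some $M_\alpha$, so $\M^\omega=\bigcup_{\alpha<\omega_1}\M_\alpha^\omega$. Therefore $\bigcup_{\alpha<\omega_1}h_i^\alpha$ is an $\omega$-polymorphism of $\M$ extending $h_i$.
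\end{proof}

\begin{thm}\label{thm:elementary}
Every structure $\A$ with countable signature, possibly with constants, has an elementary extension $\M$ that satisfies $(\star)$. In particular, $\CSP(\M)=\CSP(\A)$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:extend} to the homomorphisms of Lemma~\ref{lem:violate}, one for each $\phi\in\Phi(\A)$. We have $\Phi(\M)=\Phi(\A)$, and since $\A\preceq\B\preceq\M$, the polymorphism obtained for $\phi$ violates $\phi(\M)$.
\end{proof}

\begin{cor}[{\cite[Corollary 3.7]{BHM}}]
Let $\A$ have a countable signature. An fo-formula $\phi$ is equivalent in $\A$ to a pp-formula if and only if $\phi(\M)\in\Inv(\Pol^\omega(\M))$ for every $\M\succeq\A$.
\end{cor}

\begin{proof}
(Forwards.) The equivalence persists in $\M$, so (P1) and (P2) apply.

(Backwards.) Take $\M$ from Theorem~\ref{thm:elementary}. Then $\phi\notin\Phi(\M)=\Phi(\A)$.
\end{proof}

\section{Applications to saturated structures}

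We now recover the forms of the theorem in which saturation is part of the statement. Nothing in Section~\ref{sec:main} depends on them.

Let $\bar a$ and $\bar b$ be tuples of the same finite length from $A^\omega$ and $A$, respectively. Call $(\bar a,\bar b)$ \emph{admissible for $\A$} if every pp-formula true of $\bar a$ in $\A^\omega$ is true of $\bar b$ in $\A$. The structure $\A$ has the \emph{homomorphism lifting property} \cite[Definition 3.1]{BHM} if, for every admissible pair, some $\omega$-polymorphism sends $\bar a$ to $\bar b$.

We use three textbook facts \cite{CK}. An $\omega$-saturated structure realizes every type of its theory in finitely many variables. Every model of the theory of a saturated structure $\A$, of cardinality at most $|A|$, embeds elementarily into $\A$. Finally, by the L\"owenheim--Skolem theorem, if $\kappa$ is infinite and bounds both $|A|$ and the total number of variables in Theorem~\ref{thm:compact}, then we may take $|B|\leq\kappa$ there.

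\begin{thm}[{\cite[Theorem 3.5 and Lemma 3.2]{BHM}}]
A structure $\A$ with countable signature satisfies $(\star)$ in each of the following cases.
\begin{enumerate}
\item $\A$ is $\omega$-saturated and has the homomorphism lifting property.
\item $\A$ is saturated of infinite cardinality $\kappa=\kappa^\omega$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\phi\in\Phi(\A)$, and take $\B$, $h$ and $\bar a$ from Lemma~\ref{lem:violate}.

(1) Let $\bar b$ realize in $\A$ the complete type, without parameters, of $h(\bar a)$ in $\B$. Then $\bar b\notin\phi(\A)$, and $(\bar a,\bar b)$ is admissible by (P1). A polymorphism sending $\bar a$ to $\bar b$ violates $\phi(\A)$.

(2) We may take $|B|\leq\kappa^\omega=\kappa$, so there is an elementary embedding $g\colon\B\to\A$. The polymorphism $g\circ h$ violates $\phi(\A)$.
\end{proof}

The next statement is \cite[Lemma 3.3]{BHM} for countable signatures, with a bound on the cardinality added.

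\begin{prop}
The structure $\M$ in Theorem~\ref{thm:elementary} can be chosen to be $\omega$-saturated, to have the homomorphism lifting property, and to have cardinality at most $|A|^\omega$.
\end{prop}

\begin{proof}
At each stage $\alpha\geq1$ of Lemma~\ref{lem:extend}, give Theorem~\ref{thm:compact} two further kinds of system.

The first kind consists of all $1$-types over finite subsets of $M_\alpha$. Every finite subset of $M$ lies in some $M_\alpha$, so $\M$ becomes $\omega$-saturated.

The second kind consists of the systems $\Delta(\M_\alpha)\cup\{x_{\bar a}=\bar b\}$ with $(\bar a,\bar b)$ admissible for $\M_\alpha$. Such a system is finitely satisfiable in $\M_\alpha$ because $\bar b$ satisfies each $\psi_{D,\bar a}$. Its solution is a homomorphism $\M_\alpha^\omega\to\M_{\alpha+1}$ sending $\bar a$ to $\bar b$, which we extend at all later stages along with the $h_i$. A pair admissible for $\M$ has all its coordinates in some $M_\alpha$ with $\alpha\geq 1$. It is admissible for $\M_\alpha$ by (P2) and $\M_\alpha\preceq\M$. So $\M$ has the lifting property.

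If $\A$ is finite, then $\M=\A$. Otherwise put $\kappa:=|A|^\omega$, so that $\kappa^\omega=\kappa\geq2^\omega\geq\aleph_1$. If $|M_\alpha|\leq\kappa$, then stage $\alpha$ involves at most $\kappa$ systems, each with at most $\kappa$ variables. This includes stage $0$, which is Lemma~\ref{lem:violate}. We can therefore keep every $\M_\alpha$, and hence $\M$, of cardinality at most $\kappa$.
\end{proof}

\section{Concluding remarks and open problems}

In Section~\ref{sec:main}, countability of the signature served only to index the tuples $\bar a(n)$ by $\omega$. For a signature of uncountable cardinality $\lambda$, the proofs of that section go through with exponent $\lambda$ in place of $\omega$ and a chain of length $\lambda^+$ in place of $\omega_1$. They then give $(\star)$ for polymorphisms of arity $\lambda$, the arity indicated in the footnote to \cite[Theorem 3.5]{BHM}.

Theorem~\ref{thm:template} avoids a chain by keeping the pp-theory of the template while giving up the rest of its fo-theory. We leave open whether Theorem~\ref{thm:elementary}, which keeps the whole theory, can also be proved by a single application of compactness.

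\begin{thebibliography}{9}

\bibitem{Book}
\textsc{Bodirsky, M.}
\emph{Complexity of Infinite-Domain Constraint Satisfaction}.
Cambridge University Press, 2021.

\bibitem{BHM}
\textsc{Bodirsky, M., Hils, M., and Martin, B.}
On the scope of the universal-algebraic approach to constraint satisfaction.
\emph{Logical Methods in Computer Science 8}, 3:13 (2012), 1--30. arXiv:0909.5097.

\bibitem{BN}
\textsc{Bodirsky, M., and Ne\v{s}et\v{r}il, J.}
Constraint satisfaction with countable homogeneous templates.
\emph{Journal of Logic and Computation 16}, 3 (2006), 359--373.

\bibitem{BKKR}
\textsc{Bodnar\v{c}uk, V.~G., Kalu\v{z}nin, L.~A., Kotov, V.~N., and Romov, B.~A.}
Galois theory for Post algebras, I and II.
\emph{Cybernetics 5} (1969).

\bibitem{CK}
\textsc{Chang, C.~C., and Keisler, H.~J.}
\emph{Model Theory}, third edition.
North-Holland, 1990.

\bibitem{CM}
\textsc{Chen, H., and M\"uller, M.}
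An algebraic preservation theorem for $\aleph_0$-categorical quantified constraint satisfaction.
\emph{Logical Methods in Computer Science 9}, 1:15 (2013), 1--23.

\bibitem{Geiger}
\textsc{Geiger, D.}
Closed systems of functions and predicates.
\emph{Pacific Journal of Mathematics 27} (1968), 95--100.

\bibitem{Hodges}
\textsc{Hodges, W.}
\emph{A Shorter Model Theory}.
Cambridge University Press, 1997.

\bibitem{Keisler}
\textsc{Keisler, H.~J.}
Reduced products and Horn classes.
\emph{Transactions of the American Mathematical Society 117} (1965), 307--328.

\end{thebibliography}

\end{document}
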